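# Maximum-norm stability of composite DG discretizations of the cardiac cell-by-cell model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear step of the implicit-explicit composite Discontinuous Galerkin discretization of the cardiac cell-by-cell model is contractive in the mean square. We ask whether it also controls the transmembrane voltage pointwise, although there is no maximum principle. We consider shape-regular Lipschitz polyhedral cells in two and three dimensions, bounded conductivity ratios, and linear elements on matching quasi-uniform meshes. The powers of the time-stepping operator are proved to be bounded in the maximum norm, uniformly in the mesh size and the time step, including at the junctions where several membranes meet. The bound cannot be uniform in the size of the tissue. For a tissue with the volume of $\mathcal N$ cells, the amplification is $O(\sqrt{\mathcal N})$. Ring-shaped tissues attain this order in three dimensions, and attain it up to a factor $\sqrt{\log\mathcal N}$ in two. Every tissue containing a packed block that is $n$ cells wide has amplification at least of order $\log n$, and this is the exact order for periodic packed tissues. For a fixed tissue initially at rest, we deduce maximum-norm convergence to bounded solutions of nonlinear ionic models, with no relation between mesh size and time step.

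## 1. Introduction

This work determines how much the time stepping of the cardiac cell-by-cell model can amplify the transmembrane voltage at a point. The model, also called the EMI model [23], resolves each cell separately. The potential is harmonic in the cells and in the extracellular space, and its jumps evolve under capacitive and ionic currents.

Huynh, Chegini, Pavarino, Weiser and Scacchi [11] combine a composite Discontinuous Galerkin (DG) discretization of this model with an implicit-explicit (IMEX) scheme. They analyze a Balancing Domain Decomposition by Constraints preconditioner for the resulting systems, and related solvers are studied in [5, 10, 12]. These analyses, like the error estimates in [8, 17], use Hilbert space norms. The ionic model, however, is nonlinear and is evaluated explicitly, point by point. It is therefore natural to ask whether the scheme is stable in the maximum norm. In the language of domain decomposition, we ask whether this stability is *optimal* (independent of the discretization) and *scalable* (independent of the number of cells).

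Under the shape-regularity, conductivity and mesh assumptions of Section 2, it is optimal, without logarithmic factors, but it is not scalable. The amplification is at most of order $\sqrt{\mathcal N}$, where $\mathcal N$ measures the volume of the tissue in cells, and this order is sharp in three dimensions. Call a region *packed* if it meets only subdomains of the size of a cell, as does the block of cells in the tests of [11]. A packed block of width $n$ forces an amplification of order at least $\log n$, whatever the arrangement of its cells. Periodic packed tissues achieve this minimum.

The closest earlier result is due to Matano and Mori [18]. They observed that the continuous model has no maximum principle, and obtained $L^\infty$ bounds for a smooth closed membrane by a quasipositivity argument; see also [24] for the two-domain model. For the Dirichlet-to-Neumann semigroup of a single $C^{1+\kappa}$ domain, analyticity on continuous functions is proved in [7]. Maximum-norm stability of finite elements is well developed for the heat equation [2, 15, 22]. None of these results covers membranes with junctions, which occur as soon as two cells touch. To our knowledge, our bound is new for such membranes even before discretization. The dependence on the number of cells turns out to be related to electrical routing on graphs [14], and our lower bounds adapt ideas from that subject [3, 16, 21].

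The key point of the proof is an $L^1$ estimate for the discrete membrane current that holds up to the junctions, uniformly in the mesh size and in a complex resolvent parameter. It takes the place of positivity.

Section 2 describes the model and its discretization. Section 3 introduces the resolvent problem and proves the local estimates. The main result is in Section 4. Section 5 treats the dependence on the number of cells, Section 6 treats nonlinear ionic models, and Section 7 contains concluding comments.

## 2. The cell-by-cell model

Let $d\in\{2,3\}$. The tissue $\Omega$ is either a bounded connected polyhedral domain in $\mathbb R^d$ with insulated boundary, or a rectangular flat torus. It is partitioned into connected subdomains $\Omega_0,\dots,\Omega_N$, $N\ge1$, which are the cells and the components of the extracellular space. Each has a constant conductivity $\sigma_i>0$.

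We write $E_{ij}$ for the union of the $(d-1)$-dimensional faces shared by $\Omega_i$ and $\Omega_j$, and $\Gamma$ for the union of all $E_{ij}$. The transmembrane voltage is $v=[u]:=u_i-u_j$ on $E_{ij}$, $i>j$. The equations are
$$
\begin{cases}
-\operatorname{div}(\sigma_i\nabla u_i)=0&\text{in }\Omega_i,\\
-\sigma_i\partial_{n_i}u_i=\sigma_j\partial_{n_j}u_j=C_m\partial_tv+F(v,w)-I&\text{on }E_{ij},\ i>j,\\
\partial_tw=\Phi(v,w)&\text{on }\Gamma.
\end{cases}\tag{1}
$$
Here $C_m$ is the capacitance, $I$ is the applied current, and $w$ collects gating variables and concentrations. The functions $F$ and $\Phi$ may depend on $E_{ij}$, so they describe both ionic and gap junction currents.

We fix a length $H$, the cell size, and a constant $M\ge2$, and assume the following.

* **(A1)** Each $\overline\Omega_i$ is a union of elements of a conforming coarse simplicial mesh of $\Omega$. These elements have diameter at most $H$ and inradius at least $H/M$. If $\Omega$ is a torus, its sides are at least $4H$.
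* **(A2)** Let $D$ be $\Omega$ or one of the $\Omega_i$, and let $x\in\partial D$. In suitable Cartesian coordinates, $D\cap B(x,H/M)$ is the part of the ball above the graph of an $M$-Lipschitz function.
* **(A3)** $\sigma_M:=\max_i\sigma_i\le M\min_i\sigma_i$.

We denote by $\mathcal N$ the number of coarse elements and by $\Sigma$ the $(d-2)$-skeleton of the coarse mesh, which contains all junctions. Large subdomains, such as a connected extracellular space, are allowed. A region is *packed* if every subdomain meeting it has diameter at most $MH$. If $\Omega$ is packed, $\mathcal N$ is comparable to $N$.

After rescaling space and time, we assume from now on that $H=\sigma_M=C_m=1$. The unit of time is then $C_mH/\sigma_M$.

### 2.1. Space discretization

* **(A4)** The fine mesh is a conforming simplicial mesh of $\Omega$ that resolves the subdomains. Its elements have diameter at most $h\le1$ and inradius at least $h/M$.

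The composite DG space is $V=\prod_iV_i$, where $V_i$ consists of the continuous piecewise linear functions on $\overline\Omega_i$. Let $X=\{[u]:u\in V\}$, let $P$ be the $L^2(\Gamma)$ projection onto $X$, and let $I^h$ be nodal interpolation in each subdomain and on each membrane. Since the meshes match, $[I^h(\eta u)]=I^h(\eta[u])$ for every function $\eta$ on $\overline\Omega$.

The continuous model is included as the case $h=0$. Then $V_i=H^1(\Omega_i)$, $X=L^2(\Gamma)$, and $P$ and $I^h$ are the identity.

### 2.2. Time discretization

Set $a(u,\phi)=\sum_i\int_{\Omega_i}\sigma_i\nabla u_i\cdot\nabla\overline{\phi_i}$. With time step $\tau$ and $t_k=k\tau$, the IMEX scheme of [11] finds $u^{k+1}\in V$ such that
$$
\int_\Gamma[u^{k+1}]\overline{[\phi]}+\tau a(u^{k+1},\phi)=\int_\Gamma g^k\overline{[\phi]}\qquad\forall\phi\in V,\tag{2}
$$
where $v^k=[u^k]$ and $g^k=v^k-\tau F(v^k,w^{k+1})+\tau I(t_k)$.

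We write (2) as $v^{k+1}=Sg^k$. The operator $S$ is a contraction in $L^2(\Gamma)$. With $\|\cdot\|_\infty$ denoting the norm of $L^\infty(\Gamma)$ and the induced operator norm, the object of this paper is the *amplification factor*
$$
\mathcal A=\sup_{k\ge1}\|S^k\|_\infty .
$$

## 3. Resolvent, energies, local estimates

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $M$, and $A\sim B$ if also $B\lesssim A$. Balls $B_r=B(x,r)$ are centered in $\overline\Omega$. The symbol $\|\cdot\|_U$ denotes the $L^2$ norm on $U\cap\Omega$ or on $U\cap\Gamma$, according to where the function is defined, and we omit $U$ for global norms. Gradients are taken in each subdomain separately.

### 3.1. The resolvent problem

Let $\Lambda$ be the nonnegative self-adjoint operator on $X$ associated with the closed form $v\mapsto\min\{a(u,u):u\in V,\ [u]=v\}$. Its kernel consists of the jumps of functions that are constant on each subdomain.

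Throughout, $z\ne0$ and $|\arg z|\le3\pi/4$, so that
$$
|A+zB|\gtrsim A+|z|B\qquad\text{for }A,B\ge0.\tag{3}
$$
Hence $b_z(u,\phi)=a(u,\phi)+z\int_\Gamma[u]\overline{[\phi]}$ is coercive modulo constants. We call $u\in V$ the *solution with datum $g$* if
$$
b_z(u,\phi)=z\int_\Gamma g\overline{[\phi]}\qquad\forall\phi\in V,
$$
and we set $T_zg=[u]$. Then $T_z=z(z+\Lambda)^{-1}P$ and $S=T_{1/\tau}$.

We call $u\in V$ *harmonic in a ball $B$* if $b_z(u,\phi)=0$ for all $\phi\in V$ that vanish outside $B$. The relevant length, seminorm and energy measure are
$$
\rho=\max\{h,|z|^{-1}\},\qquad|u|_*^2=\|\nabla u\|^2+\rho^{-1}\|[u]\|^2,\qquad\mu_u(U)=\|\nabla u\|_U^2+\rho\|z[u]\|_U^2 .
$$
We will often use that $\rho^{-1}\le|z|\le\rho|z|^2$.

### 3.2. Technical results

By (A1), a ball of radius $r\lesssim1$ meets a bounded number of coarse elements, and $|\Gamma\cap B_r|\lesssim r^{d-1}$. If its center lies on a coarse face, the ball contains a part of that face of measure $\gtrsim r^{d-1}$.

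**Lemma 1.** *There are $r_0\le1/(2M)$ and $\kappa\ge1$, depending only on $M$, such that the following holds for $r\le r_0$ and $u\in\prod_iH^1(\Omega_i)$. For suitable constants $c_i$ and $c$,*
$$
r^{-d/4}\|u_i-c_i\|_{L^4(\Omega_i\cap B_r)}+r^{(1-d)/4}\|u_i-c_i\|_{L^4(\partial\Omega_i\cap B_r)}\lesssim r^{1-d/2}\|\nabla u_i\|_{\Omega_i\cap B_{\kappa r}},\tag{4}
$$
$$
r^{-d/4}\|u-c\|_{L^4(\Omega\cap B_r)}\lesssim r^{1-d/2}\big(\|\nabla u\|_{B_{\kappa r}}+r^{-1/2}\|[u]\|_{B_{\kappa r}}\big).\tag{5}
$$
*If $u_i$ vanishes outside $B_r$, then $\|u_i\|_{L^2(\partial\Omega_i)}\lesssim r^{1/2}\|\nabla u_i\|$.*

*Proof.* After flattening the boundary by (A2), estimate (4) and the last assertion are the usual Sobolev, trace and Friedrichs inequalities for $d\le3$.

By (A2), any two subdomains meeting $B_r$ are joined by a path in $\Omega\cap B_{Cr}$ that avoids $\Sigma$. They are therefore linked by a bounded chain of subdomains in which consecutive members share a coarse face meeting $B_{Cr}$. Such a face has measure $\gtrsim r^{d-1}$ inside $B_{2Cr}$. Thus (4) on $B_{2Cr}$ bounds each difference $|c_i-c_j|$ by the right-hand side of (5), after enlarging $\kappa$ and decreasing $r_0$. This proves (5). ∎

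The next lemma is the De Giorgi–Nash theorem [9, Theorem 8.22], applied after flattening and even reflection.

**Lemma 2.** *Let $G$ be the region above an $M$-Lipschitz graph, with $0\in\overline G$, and let $1/M\le\sigma\le1$ be measurable. Suppose that $u\in H^1(G\cap B(0,\delta))$ satisfies $\int_G\sigma\nabla u\cdot\nabla\phi=0$ for all $\phi\in C_c^\infty(B(0,\delta))$. There are $C_0$, $\alpha_0\in(0,1)$ and $\theta_0\in(0,\delta)$, depending only on $M$ and $\delta$, such that*
$$
\inf_c\|u-c\|^2_{L^2(G\cap B(0,\theta))}\le C_0\theta^{d+2\alpha_0}\|\nabla u\|^2_{L^2(G\cap B(0,\delta))}\qquad\text{for }\theta\le\theta_0.
$$

We also use two standard finite element facts. The first is superapproximation [20]. If $u\in V$, $h\le r$ and $|\nabla^j\eta|\lesssim r^{-j}$ for $j\le2$, then on each element $K$ and each membrane facet $K'$,
$$
\|\nabla(1-I^h)(\eta u)\|_K\lesssim\frac hr\big(\|\nabla u\|_K+r^{-1}\|u\|_K\big),\qquad\|(1-I^h)(\eta[u])\|_{K'}\lesssim\frac hr\|[u]\|_{K'}.\tag{6}
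$$

The second is nodal averaging [13]. For $h>0$ and $v=[u]\in X$, let $Lv\in V$ be obtained from $u$ by subtracting, at each node, the mean of the values of $u$ there. The elements around a node are connected through facets. Hence $Lv$ depends only on $v$, vanishes at every node where all values of $v$ vanish, and satisfies
$$
[Lv]=v,\qquad\|\nabla Lv\|\lesssim h^{-1/2}\|v\|.\tag{7}
$$

**Lemma 3.** $\|P\|_\infty\lesssim1$.

*Proof.* This is a weighted form of the classical argument; compare [6]. Let $h>0$, $v=Pg$, $x\in\Gamma$ and $\omega(y)=e^{-\gamma|y-x|/h}$, with $\gamma\le1$. The relative variation of $\omega$ on a facet is $O(\gamma)$, so $\|\omega^{-1}(1-I^h)(\omega^2v)\|\lesssim\gamma\|\omega v\|$. Since $g-v$ is orthogonal to $I^h(\omega^2v)\in X$,
$$
\|\omega v\|^2\lesssim\gamma\|\omega v\|^2+\|\omega g\|\,\|\omega v\|.
$$
Fix $\gamma$ small. There are $\lesssim j^d$ facets within distance $jh$ of $x$, so an inverse inequality gives $|v(x)|^2\lesssim h^{1-d}\|\omega g\|^2\lesssim\|g\|_\infty^2$. ∎

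**Lemma 4.** *(a) If $u\in V$ and $|b_z(u,\phi)|\le A|\phi|_*$ for all $\phi\in V$, then $\mu_u(\overline\Omega)\lesssim A^2$.*

*(b) The solution with datum $g\in X$ satisfies $|u|_*^2+\mu_u(\overline\Omega\setminus\operatorname{supp}g)\lesssim\rho^{-1}\|g\|^2$.*

*Proof.* (a) Taking $\phi=u$ and using (3) gives $\|\nabla u\|^2+|z|\|[u]\|^2\lesssim A^2$. This is the claim if $\rho=|z|^{-1}$. If $\rho=h$, take also $\phi=L[u]$. By (7), $|z|\|[u]\|^2\lesssim Ah^{-1/2}\|[u]\|$, and the claim follows.

(b) It suffices to show that $\|\nabla u\|^2+\rho\|z([u]-g)\|^2\lesssim\rho^{-1}\|g\|^2$. If $\rho=|z|^{-1}$, apply (a) to $u$. If $\rho=h$, apply (a) to $u-Lg$, which satisfies $b_z(u-Lg,\phi)=-a(Lg,\phi)$. ∎

### 3.3. Local estimates

**Lemma 5.** *If $u$ is harmonic in $B_{4r}$, then for every constant $c$,*
$$
\mu_u(B_r)\lesssim r^{-2}\|u-c\|^2_{B_{4r}}+\frac hr\,\mu_u(B_{4r}).\tag{8}
$$

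*Proof.* We may assume $h\le r/8$ and $c=0$. Let $\eta$ be a cutoff equal to $1$ on $B_{2r}$ and supported in $B_{3r}$. Then $b_z(u,\eta^2u)=b_z(u,(1-I^h)(\eta^2u))$, which by (6) is bounded by the right-hand side of (8). On the other hand,
$$
b_z(u,\eta^2u)=\int\sigma\eta^2|\nabla u|^2+z\int_\Gamma\eta^2|[u]|^2+2\int\sigma\eta\bar u\,\nabla u\cdot\nabla\eta .
$$
By (3) and Young's inequality, $\|\nabla u\|_{B_{2r}}^2+|z|\|[u]\|_{B_{2r}}^2$ obeys the bound in (8). This settles the case $\rho=|z|^{-1}$.

If $\rho=h$, put $q=z[u]$, and let $\zeta$ be a cutoff equal to $1$ on $B_r$ and supported in $B_{3r/2}$. Testing with $hLI^h(\zeta^2q)$ and using (6) and (7), we obtain
$$
h\|\zeta q\|^2\lesssim\frac hr\,h\|q\|^2_{B_{2r}}+h^{1/2}\|\nabla u\|_{B_{2r}}\Big(\|\zeta q\|+\frac hr\|q\|_{B_{2r}}\Big).
$$
Thus $h\|\zeta q\|^2\lesssim\|\nabla u\|^2_{B_{2r}}+(h/r)\mu_u(B_{2r})$, and (8) follows. ∎

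The next proof uses the compactness method familiar from [1]. At scales much larger than $\rho$, the mesh and the complex parameter disappear, and the real equation of Lemma 2 remains.

**Lemma 6.** *There is $\alpha\in(0,1/2)$, depending only on $M$, such that if $u$ is harmonic in $B_R$ and $\rho\le r\le R\le r_0$, then*
$$
\mu_u(B_r)\lesssim(r/R)^{d-2+2\alpha}\mu_u(B_R).
$$

*Proof.* Let $\delta=1/(\kappa(2M+2))$ and take the constants of Lemma 2. We claim that for each $\theta\le\theta_0$ there is $\varepsilon=\varepsilon(\theta,M)>0$ such that $\rho\le\varepsilon R$ implies
$$
\inf_c\|u-c\|^2_{B_{\theta R}}\le2C_0\theta^{d+2\alpha_0}R^2\mu_u(B_R).\tag{9}
$$

Otherwise there is a sequence of tissues, meshes, parameters and functions violating (9), with $\rho/R\to0$. By (5), their energies are nonzero. Rescale $B_R$ to $B_1=B(0,1)$ and normalize the energy to one. The resulting functions satisfy $\|\nabla u_m\|_{B_1}\le1$ and $\|[u_m]\|^2_{B_1}\le\rho/R\to0$, and the rescaled mesh sizes tend to zero.

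After a rotation, the rescaled tissue coincides in $B_1$ with the region $G_m$ above an $M$-Lipschitz graph $\gamma_m$. We take $\gamma_m\equiv-1$ if the ball misses the boundary. Along a subsequence, $\gamma_m$ converges locally uniformly and defines a region $G$. The conductivities, extended by zero, are constant on a bounded number of convex sets. They are therefore bounded in $BV(B_1)$, and we may assume that they converge almost everywhere to some $\sigma1_G$.

Extend $u_m$ to $B_\delta$ by the reflection $(y',y_d)\mapsto(y',2\gamma_m(y')-y_d)$, which uses only values in $B_{1/\kappa}$. After subtracting constants, (5) shows that the extensions are bounded in $L^4(B_\delta)$. Their distributional gradients consist of a part bounded in $L^2$ and a jump part whose total mass tends to zero. By compactness in $BV$, a subsequence converges in $L^2(B_\delta)$ to some $u\in H^1(B_\delta)$, and the piecewise gradients converge weakly to $\nabla u$.

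For $\phi\in C_c^\infty(B_\delta)$, the interpolant $I^h\phi$ has no jumps, so $a(u_m,I^h\phi)=0$ for large $m$. In the limit, $\int_G\sigma\nabla u\cdot\nabla\phi=0$ and $\|\nabla u\|_{L^2(G\cap B_\delta)}\le1$. Lemma 2 and the convergence in $L^2$ contradict the failure of (9).

Combining (9) with Lemma 5 gives
$$
\mu_u(B_{\theta R/4})\le C\big(\theta^{d-2+2\alpha_0}+\varepsilon/\theta\big)\mu_u(B_R).
$$
Set $\alpha=\alpha_0/2$. Choose first $\theta$ and then $\varepsilon$ so small that the factor on the right is at most $(\theta/4)^{d-2+2\alpha}$. Iterate as long as the radius is at least $\rho/\varepsilon$. The remaining radii between $\rho$ and $\rho/\varepsilon$ only change the constant. ∎

**Remark 1.** This proof is local and does not require $\Gamma\ne\emptyset$. It therefore applies to a single $\Omega_i$ with insulated boundary. The parameter $z$ then plays no role, and the estimate holds for all positive $r\ge h$.

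We now estimate the membrane current $z[u]$, first away from the junctions.

**Lemma 7.** *Let $y\in\Gamma$ and $s\ge\rho$. Suppose that $B=B(y,s)\subset\Omega$ is divided by $\Gamma$ into two half-balls, and that $u$ is harmonic in $B$. Then $s\|z[u]\|^2_{B(y,s/4)}\lesssim\mu_u(B)$.*

*Proof.* The statement is invariant under dilations, with $h$ and $1/z$ scaling as lengths. We may thus take $s=1$ and $\mu_u(B)=1$. We may also assume $\rho\le1/16$, since otherwise the claim follows from the definition of $\mu_u$. After subtracting a constant, $\|u\|_B\lesssim1$. Let $V_B$ consist of the $\phi\in V$ that vanish outside $B$. These satisfy $\|\phi\|\lesssim\|\nabla\phi\|$.

Let $\eta$ be a radial cutoff equal to $1$ on $B_{1/2}$ and supported in $B_{3/4}$. Its normal derivative vanishes on $\Gamma$. Integration by parts in each half-ball gives
$$
b_z(\eta u,\phi)=b_z(u,\eta\phi)+\int f\bar\phi,\qquad f=-\sigma(2\nabla\eta\cdot\nabla u+u\Delta\eta),\qquad\|f\|\lesssim1.
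$$
Put $U=I^h(\eta u)$. Since $b_z(u,I^h(\eta\phi))=0$ and $\|z[u]\|_B\le\rho^{-1/2}$, estimate (6) yields
$$
\Big|b_z(U,\phi)-\int f\bar\phi\Big|\lesssim h|\phi|_*\qquad\forall\phi\in V_B.\tag{10}
$$

Let $\psi\in H^1_0(B)$ solve $-\operatorname{div}(\sigma\nabla\psi)=f$. Let $\psi^*$ be its mirror image across $\Gamma$, and let $\sigma_\pm$ be the two conductivities. On the upper half-ball, consider $\psi-\psi^*$ and $\sigma_+\psi+\sigma_-\psi^*$. The odd extension of the first and the even extension of the second solve homogeneous Dirichlet problems for the Laplacian in $B$ with $L^2$ right-hand sides. Hence the $H^2$ norm of $\psi$ is $\lesssim1$ on each half-ball, and its flux through $\Gamma$ is bounded in $L^2$. Consequently,
$$
\Big|a(\psi,\phi)-\int f\bar\phi\Big|\lesssim\|[\phi]\|\le\rho^{1/2}|\phi|_*\qquad\forall\phi\in V_B.\tag{11}
$$

If $h=0$, put $W=\psi$. Otherwise put $W=I^h(\chi\psi)$, where $\chi$ is a cutoff equal to $1$ on $B_{1-3h}$ and vanishing outside $B_{1-2h}$. On the shell $B\setminus B_{1-3h}$ we have $h^{-1}\|\psi\|\lesssim\|\nabla\psi\|\lesssim h^{1/2}$. Therefore $\|\nabla(\psi-\chi\psi)\|+h\|\nabla^2(\chi\psi)\|\lesssim h^{1/2}$. In both cases,
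$$
W\in V_B,\qquad[W]=0,\qquad\|\nabla(\psi-W)\|\lesssim h^{1/2}.
$$

Together with (10) and (11), this gives $|b_z(U-W,\phi)|\lesssim\rho^{1/2}|\phi|_*$ on $V_B$. The proof of Lemma 4(a) uses only the test functions $U-W$ and $L[U]$, which belong to $V_B$. It follows that $\rho\|z[U]\|^2\lesssim\rho$. Finally, $[U]=[u]$ in $B_{1/4}$. ∎

**Lemma 8.** *If $u$ is harmonic in $B_{2r}$ and $\rho\le r\le r_0$, then*
$$
\int_{\Gamma\cap B_r}|z[u]|\lesssim r^{d/2-1}\mu_u(B_{2r})^{1/2}.
$$

*Proof.* By (A1) there is $c_0\gtrsim1$ such that, for $y\in\Gamma\setminus\Sigma$, the ball $B(y,c_0\operatorname{dist}(y,\Sigma))$ lies in the two coarse elements containing $y$. For $y\in\Gamma\cap B_r$, set
$$
s=s(y)=\min\big\{r,\ \max\{\rho,\ c_0\operatorname{dist}(y,\Sigma)\}\big\}.
$$
Then $s\|z[u]\|^2_{B(y,s/4)}\lesssim\mu_u(B(y,s))$. This holds by Lemma 7 if $s>\rho$, and by definition if $s=\rho$. The Cauchy–Schwarz inequality and Lemma 6 in $B(y,r)$ give
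$$
\int_{\Gamma\cap B(y,s/4)}|z[u]|\lesssim(s/r)^{d-2+\alpha}\,r^{d/2-1}\mu_u(B_{2r})^{1/2}.
$$
The points with $2^{-j-1}r<s(y)\le2^{-j}r$ are covered by $\lesssim2^{j(d-2)}$ of these balls. This is clear for $j=0$. For $j\ge1$ it holds because such points lie within distance $2^{-j}r/c_0$ of $\Sigma$. The result follows by summing $2^{-j\alpha}$ over $j\ge0$. ∎

By duality, Lemma 8 improves Lemma 4(b) by a factor $\rho/r$ away from a bounded datum. From now on, $\bar r=r_0/4$.

**Lemma 9.** *Let $\rho\le r\le\bar r$, and let $u$ be the solution with datum $g\in X$, $\|g\|_\infty\le1$. Let $y_1,\dots,y_m$ be a maximal $r$-separated subset of $\operatorname{supp}g$, and let $D=\{x\in\overline\Omega:\operatorname{dist}(x,\operatorname{supp}g)\ge6r\}$. Then $\mu_u(D)\lesssim m\,r^{d-2}$.*

*Proof.* Choose a maximal $r$-separated set $\{x_k\}\subset D$. Let $c_k$ be the mean of $u$ on $D_k=\Omega\cap B(x_k,4r)$, and put $Z^2=\sum_k\|u-c_k\|^2_{D_k}$. By Lemma 5, bounded overlap and Lemma 4(b),
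$$
\mu_u(D)\lesssim r^{-2}Z^2+\frac h{r\rho}\|g\|^2\lesssim r^{-2}Z^2+m\,r^{d-2}.
$$

The functional $\xi(\phi)=\sum_k\int_{D_k}(u-c_k)\bar\phi$ vanishes on constants. By (5) and $r\ge\rho$, it satisfies $|\xi(\phi)|\lesssim rZ|\phi|_*$. Let $\psi\in V$ solve $b_{\bar z}(\psi,\phi)=\xi(\phi)$ for all $\phi\in V$. Lemma 4(a) gives $\mu_\psi(\overline\Omega)\lesssim r^2Z^2$, and $\psi$ is harmonic, with parameter $\bar z$, in each $B(y_l,2r)$. Lemma 8 now yields
$$
Z^2=\xi(u)=\overline{b_z(u,\psi)}\le\int_{\operatorname{supp}g}|z[\psi]|\lesssim r^{d/2-1}\sum_{l=1}^m\mu_\psi(B(y_l,2r))^{1/2}\lesssim\sqrt m\,r^{d/2}Z .
$$
Hence $r^{-2}Z^2\lesssim m\,r^{d-2}$. ∎

It remains to pass from energies to point values. With $r=\min\{\rho,\bar r\}$, define the seminorms
$$
\mathcal E_x(u)^2=r^{2-d}\|\nabla u\|^2_{B(x,r)}+r^{1-d}\|[u]\|^2_{B(x,r)} .
$$

**Lemma 10.** *Let $u$ be the solution with bounded datum $g$, and let $Z=\|g\|_\infty+\sup_x\mathcal E_x(u)$. Then $\|[u]\|_\infty\lesssim Z$. Moreover, for $y,y'$ in one coarse face of $\Gamma$ with $|y-y'|\le r$,*
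$$
|[u](y)-[u](y')|\lesssim(|y-y'|/r)^{\alpha/2}Z .
$$

*Proof.* If $h\ge r$, then $h\sim r$ and both claims are inverse inequalities. Assume $h<r$, so that $|z|=1/\rho\le1/r$.

On a coarse face meeting $B(x,r)$, apply (4) in $B(x,2r)$ to the two adjacent subdomains. The local $L^2$ bound for $[u]$ gives $|c_i-c_j|\lesssim Z$, and hence $\|[u]\|_{L^4(\Gamma\cap B(x,r))}\lesssim r^{(d-1)/4}Z$. For $s\le r$, Hölder's inequality then gives
$$
\|z(g-[u])\|_{B(x,s)}\lesssim s^{(d-1)/4}r^{(d-1)/4-1}Z.\tag{12}
$$

Fix $i$ and put $e(s)=\sup_{x\in\overline\Omega_i}s^{1-d/2}\|\nabla u_i\|_{\Omega_i\cap B(x,s)}$. The function $u_i$ is a Galerkin solution of the Neumann problem with flux $\pm z(g-[u])$ on $\Gamma\cap\partial\Omega_i$. Let $\psi$ be its energy projection onto the elements of $V_i$ that vanish outside $B(x,s)$. The last part of Lemma 1 and (12) give
$$
s^{1-d/2}\|\nabla\psi\|\lesssim(s/r)^{1-(d-1)/4}Z\le(s/r)^{1/2}Z .
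$$
Remark 1 applies to $u_i-\psi$. Thus, for $0<\theta<1$ with $\theta s\ge h$,
$$
e(\theta s)\le C\theta^\alpha e(s)+C_\theta(s/r)^{1/2}Z .
$$
Fix $\theta$ with $C\theta^\alpha\le\theta^{\alpha/2}/2$ and iterate from $e(r)\le Z$. We obtain $e(s)\lesssim(s/r)^{\alpha/2}Z$ for $h\le s\le r$. The bound persists for $s<h$, because gradients are constant on elements and so $e(s)\lesssim(s/h)e(h)$.

Morrey's Dirichlet growth theorem on each coarse simplex gives the Hölder estimate for $u_i$, and hence for $[u]$. Combining it with the local $L^2$ bound for $[u]$ gives $\|[u]\|_\infty\lesssim Z$. ∎

## 4. Bound for the time-stepping operator

The stability theorem rests on the following resolvent estimate.

**Lemma 11.** *For $|\arg z|\le3\pi/4$,*
$$
\|T_z\|_\infty\lesssim1+\min\{1,\rho\}^\alpha\sqrt{\mathcal N}.
$$
*Moreover, the $C^{\alpha/2}$ norm of $T_1g$ on each coarse face of $\Gamma$ is $\lesssim\sqrt{\mathcal N}\,\|g\|_\infty$.*

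*Proof.* Since $T_z=T_zP$, Lemma 3 allows us to assume $g\in X$ and $\|g\|_\infty\le1$. By Lemma 10, it suffices to bound $\mathcal E_x(u)$ for each $x$.

If $\rho\ge\bar r$, Lemma 4(b) gives $\mathcal E_x(u)\lesssim\|g\|\lesssim\sqrt{\mathcal N}$. This case includes $z=1$, and so proves the Hölder bound.

If $\rho<\bar r$, let $s_j=2^{j-1}\rho$, and let $J$ be the largest index with $s_J\le\bar r$. Partition $\overline\Omega$ into
$$
A_0=\{|y-x|<8s_1\},\qquad A_j=\{8s_j\le|y-x|<8s_{j+1}\}\quad(1\le j<J),\qquad A_J=\{|y-x|\ge8s_J\}.
$$
The functions $g_j=I^h(1_{A_j}g)$ belong to $X$, are bounded by one, and sum to $g$. Let $u^{(j)}$ be the corresponding solutions. Lemma 4(b) gives $\mathcal E_x(u^{(0)})^2\lesssim\rho^{1-d}\|g_0\|^2\lesssim1$.

For $j\ge1$, the support of $g_j$ is at distance at least $8s_j-h\ge7s_j$ from $x$. Apply Lemma 9 with $r=s_j$. Its number of points satisfies $m_j\lesssim1$ for $j<J$, and $m_J\lesssim\mathcal N$. Together with Lemma 6, this gives
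$$
\mathcal E_x(u^{(j)})^2\le\rho^{2-d}\mu_{u^{(j)}}(B(x,\rho))\lesssim(\rho/s_j)^{2\alpha}s_j^{2-d}\mu_{u^{(j)}}(B(x,s_j))\lesssim(\rho/s_j)^{2\alpha}m_j .
$$
Summing the square roots and using $s_J\sim1$, we find $\mathcal E_x(u)\lesssim1+\rho^\alpha\sqrt{\mathcal N}$. ∎

**Theorem 1.** *Assume (A1)–(A4). There are $C,\alpha>0$, depending only on $M$, such that for all $0\le h\le1$, $\tau>0$ and $k\ge1$,*
$$
\|S^k\|_\infty+t_k\|\Lambda S^k\|_\infty\le C\big(1+\min\{1,h+t_k\}^\alpha\sqrt{\mathcal N}\big).
$$
*The same bound holds with $e^{-t\Lambda}P$ and $t>0$ in place of $S^k$ and $t_k$. In particular, $\mathcal A\lesssim\sqrt{\mathcal N}$, uniformly in $h$ and $\tau$.*

*Proof.* We use the standard contour argument [22]. Let $\mathcal C$ consist of the arc $|z|=1/(2t_k)$, $|\arg z|\le3\pi/4$, and the two rays that continue it to infinity, oriented upwards. By the spectral theorem,
$$
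S^k=\frac1{2\pi i}\int_{\mathcal C}(1-\tau z)^{-k}\,T_z\,\frac{dz}z,\qquad\Lambda S^k=-\frac1{2\pi i}\int_{\mathcal C}(1-\tau z)^{-k}\,T_z\,dz,
$$
where the second formula requires $k\ge2$.

On the arc, $|1-\tau z|^{-k}\le2$. On the rays, $|1-\tau z|\ge1+\tau|z|/\sqrt2$. The two scalar kernels therefore have absolute integrals $O(1)$ and $O(1/t_k)$. On $\mathcal C$ we have $\rho\le h+2t_k$, so Lemma 11 gives the result. For $k=1$, use $\tau\Lambda S=P-S$ and Lemma 3. For the semigroup, replace $(1-\tau z)^{-k}$ by $e^{tz}$. ∎

**Remark 2.** In physical units, $h+t_k$ stands for $h/H+\sigma_Mt_k/(C_mH)$. The ratio $\sigma_M\tau/(C_mh)$, which enters the convergence bound of [11], is unrestricted here.

## 5. Scalability

### 5.1. Lower bounds

Let $\Pi$ be the $L^2(\Gamma)$ projection onto $\ker\Lambda$. It does not depend on the mesh, the time step or the conductivities. Since $S^k\to\Pi$ strongly in $L^2(\Gamma)$, we have $\|\Pi\|_\infty\le\mathcal A$.

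Consider the graph whose vertices are the subdomains and whose edges are the nonempty sets $e=E_{ij}$, oriented like the jumps. We identify a flow $J$ on its edges with the function $g$ that equals $J(e)/|e|$ on $e$. Then $\|g\|_{L^1}=\sum_e|J(e)|$. For $c$ constant on each subdomain, $\int_\Gamma g[c]=\sum_eJ(e)[c]_e$, and this functional of $c$ is the divergence of $J$.

Thus $\Pi$ acts on flows as a matrix $Y$. The flow $YJ$ has the same divergence as $J$ and depends only on that divergence. The column $Y(\cdot,f)$ is the unit electric current between the endpoints of $f$, for the conductances $|e|$. Since $\Pi$ is self-adjoint, its norms on $L^1$ and $L^\infty$ agree, and therefore
$$
\mathcal A\ge\max_f\sum_e|Y(e,f)|.\tag{13}
$$
The right-hand side is the quantity that governs electrical routing in [14]. For two touching cells and an extracellular space, with three membranes of equal measure, it equals $4/3$. The maximum principle therefore fails already in this configuration.

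The next proof adapts the multiscale lower bound for oblivious routing on square grids [3, 16] to arbitrary packed tissues.

**Theorem 2.** *Assume (A1), and suppose that $\Omega$ contains a packed cube $Q$ of side $n\ge1$. Then $\mathcal A\gtrsim1+\log n$ for every mesh and every time step.*

*Proof.* Choose points $x_e\in e$ and $p_i\in\Omega_i$. For $20M\le R\le n/8$, set
$$
Y_R(f)=\sum_{e:\ R/8\le|x_e-x_f|\le2R}|Y(e,f)| .
$$
Let $x$ lie in the concentric cube $Q'$ of side $n/2$. Let $\gamma$ be the boundary of the square $x+[0,R]\mathbf e_1+[0,R]\mathbf e_2$. It consists of two arcs $\gamma_1,\gamma_2$ from $x$ to the opposite corner $x'$.

For almost every $x$, both arcs avoid $\Sigma$ and cross $\Gamma$ transversally. Each $\gamma_l$ then determines a simple graph path from the subdomain of $x$ to that of $x'$, using only edges that meet $\gamma_l$. Let $J_l$ be the unit flow along this path. The two flows have the same divergence, so $J:=YJ_1=YJ_2$.

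Let $A=\{y:R/4\le|y-x|\le R/2\}$. Every point of $A$ is at distance at least $R/(4\sqrt2)$ from one of the two arcs. For $x_e\in A$, compute $J(e)$ from that arc. Each edge $f$ meeting the arc has diameter at most $M\le R/20$, so $R/8\le|x_e-x_f|\le2R$. Consequently,
$$
\sum_{x_e\in A}|J(e)|\le\sum_{f\cap\gamma\ne\emptyset}Y_R(f).
$$

Now test the divergence of $J$ with $c_i=\min\{\max\{|p_i-x|,0.3R\},0.4R\}$. If $[c]_e\ne0$, both subdomains adjacent to $e$ meet $Q$, and hence $x_e\in A$ and $|[c]_e|\le2M$. It follows that
$$
0.1R=\Big|\sum_eJ(e)[c]_e\Big|\le2M\sum_{f\cap\gamma\ne\emptyset}Y_R(f).
$$

Integrate over $x\in Q'$. For a given $f$, the set of $x$ with $f\cap\gamma\ne\emptyset$ has measure $\lesssim R$. Therefore $\sum_{f\cap Q\ne\emptyset}Y_R(f)\gtrsim n^d$.

Finally, sum over the radii $R=20M\cdot32^j\le n/8$, whose distance ranges are disjoint. Only $\lesssim n^d$ edges meet $Q$, so (13) gives $\mathcal A\gtrsim\log(n/(160M))$. Since also $\mathcal A\ge1$, the theorem follows. ∎

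The next construction is a tissue version of the example of parallel paths discussed in [21].

**Theorem 3.** *There are tissues of congruent square or cubic cells that satisfy (A1)–(A3) with a fixed $M$, have $\mathcal N\to\infty$, and are such that, for every mesh and every time step,*
$$
\mathcal A\gtrsim\sqrt{\mathcal N}\quad(d=3),\qquad\mathcal A\gtrsim\sqrt{\mathcal N/\log\mathcal N}\quad(d=2).
$$

*Proof.* The matrix $Y$ is invariant under dilations, so we may use unit cubes. For integers $n,b\ge5$, divide the ring
$$
\big((0,(b+2)n)^2\setminus[n,(b+1)n]^2\big)\times(0,n)^{d-2}
$$
into unit cubes of equal conductivity. From the layer $\{2n<x_1<2n+1,\ x_2<n\}$, remove all cubes except a central one. Then $\mathcal N\sim bn^d$.

Let $f$ be one of the two membranes of the retained cube. Give all edges unit conductance, and let $\mathcal R$ be the effective resistance between the endpoints of $f$ after deleting $f$. A fraction $1/(1+\mathcal R)$ of the current $Y(\cdot,f)$ travels around the ring. It crosses $bn$ disjoint sections of the opposite arm, so $\mathcal A\ge bn/(1+\mathcal R)$.

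We bound $\mathcal R$ by the energy of a unit flow. The effective resistance between any two vertices of the grid $\{1,\dots,n\}^d$ is $O(\lambda)$, where $\lambda=\log n$ for $d=2$ and $\lambda=1$ for $d=3$ [4]. By convexity, a unit mass can therefore be spread from one cell uniformly over a block of $n^d$ cells with energy $O(\lambda)$.

The two sides of the retained cube are joined, around the ring, by a chain of $O(b)$ such blocks with bounded overlap. Each block is a translate of the previous one by at most $n$ cells along an axis. Moving the uniform distribution to the next block puts a flow of at most $n^{1-d}$ on $O(n^d)$ edges, with energy $O(n^{2-d})$. Hence $\mathcal R\lesssim\lambda+bn^{2-d}$.

For $d=3$, take $b=n$, which gives $\mathcal A\gtrsim n^2$ and $\mathcal N\sim n^4$. For $d=2$, take $b\sim\log n$, which gives $\mathcal A\gtrsim n$ and $\mathcal N\sim n^2\log n$. ∎

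**Remark 3.** This amplification appears quickly. If $\Omega$ is packed and satisfies (A1)–(A3), the trace and Poincaré inequalities in each cell give $\|[u]-\Pi[u]\|^2\lesssim a(u,u)$. The nonzero spectrum of $\Lambda$ is thus bounded below by some $c\gtrsim1$. Applying $S^k$ to $1_f/|f|$ gives
$$
\|S^k\|_\infty\ge\max_f\sum_e|Y(e,f)|-C\sqrt{\mathcal N}(1+c\tau)^{-k}.
$$
For $\tau\gtrsim1$, the lower bounds are therefore reached after $O(\log\mathcal N)$ steps. With $H=100\,\mu$m, $\sigma_M=3$ mS/cm and $C_m=1\,\mu$F/cm², the unit of time is about $3\,\mu$s.

### 5.2. Periodic tissues

In this subsection, $\Omega$ is a packed torus made of $n^d$ copies of a box with sides between $1/M$ and $M$. We assume that the partition, the conductivities and the fine mesh are invariant under translation by the edge vectors $\mathbf p_1,\dots,\mathbf p_d$ of the box. We call this a *periodic packed tissue*. As in [19], we use differences by a period in place of derivatives.

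**Lemma 12.** *If $u$ is harmonic in $B_R$ and $1\le R\lesssim n$, then $\mu_u(B_1)\lesssim R^{-d}\mu_u(B_R)$.*

*Proof.* After reducing $R$ by a fixed factor, we may assume that $B_R$ is embedded in the torus. We may also assume that $R$ is large. Put $\Delta_lu=u(\cdot+\mathbf p_l)-u$. We first show that, for a sufficiently large $K\sim1$, if $s\ge K$ and $u$ is harmonic in $B_{Ks}$, then
$$
\mu_{\Delta_lu}(B_s)\lesssim s^{-2}\mu_u(B_{Ks}).\tag{14}
$$

The function $\psi=\Delta_lu$ is harmonic in $B_{Ks-M}$. Chaining (5) over a bounded number of balls and using the trace inequality, we obtain
$$
\|\psi_i\|^2_{L^2(\Omega_i)}+\|\psi_i\|^2_{L^2(\partial\Omega_i)}\lesssim\|\nabla u\|^2_{U_i}+\|[u]\|^2_{U_i}\le\max\{1,\rho\}\,\mu_u(U_i),\tag{15}
$$
where $U_i$ is a neighborhood of $\Omega_i$ of diameter $\lesssim1$.

If $\rho\le1$, two applications of Lemma 5 give $\mu_\psi(B_s)\lesssim s^{-2}\big(\|\psi\|^2_{B_{16s}}+\mu_\psi(B_{16s})\big)$. Then (14) follows from (15) and the triangle inequality.

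If $\rho>1$, then $\rho=|z|^{-1}$. Let $\eta$ be a $(1/s)$-Lipschitz cutoff equal to $1$ on $B_{2s}$ and vanishing outside $B_{3s}$, and let $\eta_i$ be its value at some point of $\Omega_i$. Test the equation for $\psi$ with $(\eta_i^2\psi_i)_i\in V$. With $m_{ij}=(\eta_i^2+\eta_j^2)/2$, the jump of this test function on $E_{ij}$ is
$$
m_{ij}[\psi]+(\eta_i^2-\eta_j^2)\frac{\psi_i+\psi_j}2,\qquad\text{where }|\eta_i^2-\eta_j^2|\lesssim s^{-1}m_{ij}^{1/2}.
$$
By (3) and Young's inequality, $\mu_\psi(B_s)\lesssim s^{-2}|z|\sum_i\|\psi_i\|^2_{L^2(\partial\Omega_i)}$, with the sum over the subdomains meeting $B_{4s}$. Again (14) follows from (15).

Take an integer $m$ comparable to a sufficiently small fixed fraction of $R$. Iterating (14) gives $\mu_{\Delta^\beta u}(B_{2dMm})\lesssim m^{-2|\beta|}\mu_u(B_R)$ for $\beta\in\{0,1\}^d$. For a sequence in any seminormed space,
$$
|U(0)|^2\lesssim m^{-1}\sum_{j=0}^{m}\big(|U(j)|^2+m^2|U(j+1)-U(j)|^2\big).
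$$
Apply this in each direction to the translates of $u$, with the seminorm $u\mapsto\mu_u(B_1)^{1/2}$. The translated unit balls have bounded overlap, so
$$
\mu_u(B_1)\lesssim m^{-d}\sum_{\beta\in\{0,1\}^d}m^{2|\beta|}\mu_{\Delta^\beta u}(B_{2dMm})\lesssim R^{-d}\mu_u(B_R).\qquad∎
$$

**Theorem 4.** *For a periodic packed tissue satisfying (A1)–(A4), $\mathcal A\sim1+\log n$, uniformly in $0\le h\le1$ and $\tau>0$.*

*Proof.* The lower bound follows from Theorem 2. By the proof of Theorem 1, the upper bound follows once we show that $\|T_z\|_\infty\lesssim1+\log n$.

In the proof of Lemma 11, the factor $\sqrt{\mathcal N}$ came from a single datum: $g$ if $\rho\ge\bar r$, and $g_J$ otherwise. Split this datum nodewise over $B(x,32)$ and the $O(1+\log n)$ annuli $\{2R\le|y-x|<4R\}$, $R=16,32,\dots$. The first piece contributes $\lesssim1$ to $\mathcal E_x$, by the argument of Lemma 11 with $\mathcal N$ replaced by a constant.

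Let $u$ be the solution for the piece in the annulus of index $R$. Lemma 4(b) if $\rho\ge\bar r$, and Lemma 9 with $r=s_J$ otherwise, give
$$
\mu_u(B(x,R))\lesssim R^d/\max\{1,\rho\}.
$$
By Lemma 12, $\max\{1,\rho\}\,\mu_u(B(x,1))\lesssim1$. This gives $\mathcal E_x(u)\lesssim1$, directly if $\rho\ge\bar r$ and through Lemma 6 otherwise. Sum over the pieces and apply Lemma 10. ∎

## 6. Time evolution with a nonlinear ionic model

We now fix a tissue satisfying (A1)–(A3) and write $\Lambda_0$ for the operator with $h=0$. A mild solution of (1) satisfies $\partial_tw=\Phi(v,w)$ and
$$
v(t)=e^{-t\Lambda_0}v(0)+\int_0^te^{-(t-s)\Lambda_0}f(s)\,ds,\qquad f=I-F(v,w).\tag{16}
$$
For bounded data and locally Lipschitz $F$ and $\Phi$, Theorem 1 and the contraction principle give a unique bounded mild solution for a short time.

We complete (2) by the pointwise update $w^{k+1}=w^k+\tau\Phi(v^k,w^k)$, and assume exact integration and exact linear solves. The next result needs regularity of the ionic model only near the exact trajectory, so polynomial and rational kinetics are allowed.

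**Theorem 5.** *Let $(v,w)$ be a bounded mild solution on $[0,t_*]$ with $v(0)\in\ker\Lambda_0$, for example a resting voltage. Let $I$ be bounded and piecewise constant in time, with finitely many switches. On each $E_{ij}$, let $F$ and $\Phi$ be $C^1$ near the closure of the set of values of $(v,w)$. For meshes satisfying (A4), put*
$$
e^k=\|v^k-v(t_k)\|_\infty+\|w^k-w(t_k)\|_\infty .
$$
*There are $C_*,\delta_*>0$, independent of $h$ and $\tau$, and a quantity $\varepsilon$ that tends to zero as $(h,\tau)\to(0,0)$, such that $e^0+\varepsilon\le\delta_*$ implies*
$$
\max_{t_k\le t_*}e^k\le C_*(e^0+\varepsilon).
$$

*Proof.* Constants in this proof may depend on the tissue and on the data. Let $\omega(t)=\|S^{\lceil t/\tau\rceil}-e^{-t\Lambda_0}\|_\infty$, which is uniformly bounded by Theorem 1. We first show that $\omega(t)\to0$ for each $t>0$.

For $z=1$ and $h=0$, the solution map from $L^2(\Gamma)$ to the energy space is compact, because the trace map is compact. Galerkin projections converge strongly, so $T_1$ converges in the $L^2$ operator norm as $h\to0$. Now $e^{-t\Lambda}P=\varphi(T_1)$, where $\varphi(s)=e^{-t(1/s-1)}$, $\varphi(0)=0$, is continuous on $[0,1]$. Also, $(1+\tau\lambda)^{-\lceil t/\tau\rceil}\to e^{-t\lambda}$ uniformly in $\lambda\ge0$. Hence $S^{\lceil t/\tau\rceil}\to e^{-t\Lambda_0}$ in the $L^2$ operator norm.

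We have $S^k=T_1(S^k+\Lambda S^k)$, and similarly for the semigroup. By Lemma 11 and Theorem 1, both operators map the unit ball of $L^\infty(\Gamma)$ into a bounded subset of $C^{\alpha/2}$ on each coarse face, uniformly in $h$ and $\tau$. On such a set, convergence in $L^2$ implies uniform convergence. Thus $\omega(t)\to0$, and by dominated convergence
$$
\varepsilon:=\int_0^{t_*}\omega(t)\,dt+\tau(1+|\log\tau|)\longrightarrow0 .
$$

Next, cut off $F$ and $\Phi$ outside a neighborhood of the exact values, so that they become bounded and globally Lipschitz. For $0\le s'\le\tau$, Theorem 1 gives $\|e^{-(s+s')\Lambda_0}-e^{-s\Lambda_0}\|_\infty\le C\min\{1,\tau/s\}$. Since $v(0)\in\ker\Lambda_0$, formula (16) shows that $v$ varies by at most $C\varepsilon$ over a time step. The same is true of $w$ and of $w^k$.

With $f^j=I(t_j)-F(v^j,w^{j+1})$, the scheme reads
$$
v^k=v(0)+S^k(v^0-v(0))+\tau\sum_{j<k}S^{k-j}f^j .
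$$
Subtract (16), and do the same for the equation for $w$. The steps containing a switch of $I$ contribute $O(\tau)$. We obtain $e^k\le C\big(e^0+\varepsilon+\tau\sum_{j<k}e^j\big)$, and the discrete Gronwall inequality gives the estimate for the modified model. If $\delta_*$ is small enough, the iterates never reach the region where $F$ and $\Phi$ were modified. ∎

## 7. Conclusions

Under (A1)–(A4), the linear step of the IMEX composite DG scheme is stable in the maximum norm, uniformly in the mesh size and the time step, even at junctions between membranes. The remaining source of amplification is the size of the tissue. It is logarithmic for periodic packed tissues, cannot be smaller for any packed block of the same width, and reaches the general upper bound $\sqrt{\mathcal N}$ for suitable three-dimensional rings. The lower bounds hold for the continuous model as well, so refining the discretization does not remove them.

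Our upper bounds depend on the conductivity ratio and require matching quasi-uniform meshes. Removing these restrictions is left open. We have also not determined the exact growth when a connected extracellular space touches every cell, where Theorem 1 applies but Theorem 2 does not, nor closed the gap of $\sqrt{\log\mathcal N}$ in the two-dimensional worst case.

## References

1. M. Avellaneda and F.-H. Lin, *Compactness methods in the theory of homogenization*, Comm. Pure Appl. Math. 40 (1987).
2. N. Yu. Bakaev, V. Thomée and L. B. Wahlbin, *Maximum-norm estimates for resolvents of elliptic finite element operators*, Math. Comp. 72 (2003).
3. Y. Bartal and S. Leonardi, *On-line routing in all-optical networks*, Theoret. Comput. Sci. 221 (1999).
4. A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky and P. Tiwari, *The electrical resistance of a graph captures its commute and cover times*, Comput. Complexity 6 (1996).
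5. H. Chu, M. Kuchta, L. F. Pavarino and S. Zampini, *Mixed finite element discretizations and BDDC preconditioners for the extracellular–membrane–intracellular model*, arXiv:2612.48445.
6. J. Douglas, T. Dupont and L. Wahlbin, *The stability in $L^q$ of the $L^2$-projection into finite element function spaces*, Numer. Math. 23 (1975).
7. A. F. M. ter Elst and E. M. Ouhabaz, *Analyticity of the Dirichlet-to-Neumann semigroup on continuous functions*, arXiv:1707.07718.
8. D. Fokoué and Y. Bourgault, *Numerical analysis of finite element methods for the cardiac extracellular-membrane-intracellular model: Steklov–Poincaré operator and spatial error estimates*, ESAIM Math. Model. Numer. Anal. 57 (2023), pp. 2595–2621.
9. D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer (2001).
10. F. Göbel, N. M. M. Huynh, F. Chegini, L. F. Pavarino, M. Weiser, S. Scacchi and H. Anzt, *A BDDC preconditioner for the cardiac EMI model in three dimensions*, arXiv:2502.07722.
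11. N. M. M. Huynh, F. Chegini, L. F. Pavarino, M. Weiser and S. Scacchi, *Convergence analysis of BDDC preconditioners for composite DG discretizations of the cardiac cell-by-cell model*, SIAM J. Sci. Comput. 45 (2023); arXiv:2212.12295.
12. N. M. M. Huynh, L. F. Pavarino and S. Scacchi, *GDSW preconditioners for composite Discontinuous Galerkin discretizations of multicompartment reaction-diffusion problems*, arXiv:2405.17601.
13. O. A. Karakashian and F. Pascal, *A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems*, SIAM J. Numer. Anal. 41 (2003).
14. J. Kelner and P. Maymounkov, *Electric routing and concurrent flow cutting*, Theoret. Comput. Sci. 412 (2011).
15. B. Li, *Analyticity, maximal regularity and maximum-norm stability of semi-discrete finite element solutions of parabolic equations in nonconvex polyhedra*, Math. Comp. 88 (2019).
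16. B. M. Maggs, F. Meyer auf der Heide, B. Vöcking and M. Westermann, *Exploiting locality for data management in systems of limited bandwidth*, Proc. 38th FOCS (1997).
17. R. Masri, K. L. A. Kirk, E. Hauge and M. Kuchta, *A Discontinuous Galerkin method for the Extracellular Membrane Intracellular model*, arXiv:2411.02646.
18. H. Matano and Y. Mori, *Global existence and uniqueness of a three-dimensional model of cellular electrophysiology*, Discrete Contin. Dyn. Syst. 29 (2011).
19. J. Moser and M. Struwe, *On a Liouville-type theorem for linear and nonlinear elliptic differential equations on a torus*, Bol. Soc. Brasil. Mat. 23 (1992).
20. J. A. Nitsche and A. H. Schatz, *Interior estimates for Ritz–Galerkin methods*, Math. Comp. 28 (1974).
21. A. Schild, S. Rao and N. Srivastava, *Localization of electrical flows*, Proc. 29th SODA (2018).
22. V. Thomée, *Galerkin Finite Element Methods for Parabolic Problems*, 2nd ed., Springer (2006).
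23. A. Tveito, K.-A. Mardal and M. E. Rognes (eds.), *Modeling Excitable Tissue: The EMI Framework*, Springer (2021).
24. M. Veneroni, *Reaction-diffusion systems for the microscopic cellular model of the cardiac electric field*, Math. Methods Appl. Sci. 29 (2006), pp. 1631–1661.
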